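# Nearly Convex Sets and Functions over Number Fields: Helly Numbers and Conjugacy

Claude

*Autonomous unpublished manuscript*

**Summary.** A set is nearly convex with constant $\alpha\in\,]0,1[$ if it contains $\alpha x+(1-\alpha)y$ whenever it contains $x$ and $y$. We ask whether such sets satisfy a Helly theorem. For the subsets of $\mathbb Q(\alpha)^n$ that share the constant $\alpha$, we prove that they do if and only if $\alpha$ is algebraic, and we determine the Helly number exactly. For $\alpha=a/b$ in lowest terms it equals $\max\{2n+1,a^n,(b-a)^n\}$. For algebraic $\alpha$ we also consider proper functions with constant $\alpha$ and domains in $\mathbb Q(\alpha)^n$. Under an interiority condition on the convex hulls of the domains and of certain algebraic conjugates of them, we determine when the formula for the conjugate of a finite sum holds with attainment. The epigraphs may have empty relative interiors.

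**Key words:** nearly convex sets, almost convex sets, Helly number, conjugate functions, Fenchel duality

**AMS subject classification (2020).** 52A35, 52A01, 26A51, 49N15

## 1 Introduction

A standard test for a generalized convexity notion is how much of classical convex analysis survives under it. For Aleman's nearly convex sets and functions ([2]), which satisfy the convexity condition for a single weight $\alpha$, duality theorems were obtained in [4], [5] and [6]. We use the terminology of [4]. Part of the recent literature, for instance [13], calls nearly convex what is called almost convex here.

The conjugacy results of Boţ, Grad and Wanka in [4] apply to a nearly convex function when its epigraph has non-empty relative interior. The function is then almost convex, and the value of $\alpha$ plays no further role. Their Example 2 features two sets to which this reduction does not apply, the dyadic and the triadic rationals of $[0,1]$, with constants $1/2$ and $1/3$. Sets of this kind lead to our question, which seems not to have been considered: *do nearly convex sets satisfy a Helly theorem, and does the answer depend on the constant?*

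We show that there is no such theorem in $\mathbb R^n$, and that in the plane it does not help to require non-empty interiors. The situation changes in $\mathbb Q(\alpha)^n$, where the two sets above live. If $\alpha$ is algebraic, with primitive minimal polynomial $P\in\mathbb Z[t]$, then the subsets of $\mathbb Q(\alpha)^n$ with constant $\alpha$ have Helly number

$$\max\{2n+1,\ en+1,\ |P(0)|^n,\ |P(1)|^n\},$$

where $e\le\deg P$ is an integer attached to the ideals of $\mathbb Z[\alpha]$. If $\alpha$ is transcendental, the Helly number is infinite. In particular it is $2n+1$ for the constant $1/2$, but $2^n$ for the constant $1/3$ when $n\geq3$.

The closest Helly theorems known to us concern traces of convex sets on one fixed set $S\subseteq\mathbb R^n$. Doignon ([8]) obtained the number $2^n$ for $S=\mathbb Z^n$. De Loera, La Haye, Oliveros and Roldán-Pensado ([7]) obtained the bound $2n$ when $S$ is a module over a dense subring of $\mathbb R$. Nearly convex sets have no common $S$, since each of them, and each of its faces, may carry its own congruence conditions. We borrow Doignon's pigeonhole argument and the induction on the dimension from [7]. We also use a count of generators like the one behind the Helly theorem for cosets in finite abelian groups (see [9]).

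The main additional tool is a description of nearly convex sets away from their boundaries. For $\alpha=1/2$ such descriptions were given by Banakh, Banakh, Kolinko and Ravsky ([3]) for subsets of $\mathbb Q$, and by Matczak, Mućka and Romanowska ([14]) for finitely generated sets. Ours holds for all algebraic $\alpha$, in all dimensions, without finite generation, and for functions too. Algebraic conjugates of the constant were used before in [15] and [11], mainly for constants outside $[0,1]$. Integer polynomials positive on $]0,1[$, the numbers $P(0)$ and $P(1)$, and the roots of $P$ in $]0,1[$ play related roles in the study of Bernoulli measures ([1], [10]).

Section 2 collects the notions and auxiliary results we need, and Section 3 contains the description just mentioned. In Section 4 we compute the Helly number, show that our hypotheses cannot be dropped and give applications to conjugacy. Section 5 sums up.

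## 2 Preliminaries

We write $\operatorname{cl}$, $\operatorname{ri}$ and $\operatorname{co}$ for closure, relative interior and convex hull in $\mathbb R^n$. The indicator function of a set $X$ is $\delta_X$, and the adjoint of a linear operator $A$ is $A^*$. A function $f:\mathbb R^n\to\overline{\mathbb R}$ has epigraph $\operatorname{epi}(f)$, domain $\operatorname{dom}(f)=\{x:f(x)<+\infty\}$ and conjugate $f^*(p)=\sup_x\{p^Tx-f(x)\}$. It is *proper* if its domain is non-empty and it never equals $-\infty$. Its lower-semicontinuous hull $\bar f$ is given by $\operatorname{epi}(\bar f)=\operatorname{cl}(\operatorname{epi}(f))$. Throughout,

$$\alpha\in\,]0,1[,\qquad \beta=1-\alpha,\qquad \Lambda=\mathbb Z[\alpha],\qquad K=\mathbb Q(\alpha).$$

**Definition 1.** *A set $X\subseteq\mathbb R^n$ is called*

(i) $\alpha$-convex *if $\alpha x+\beta y\in X$ for all $x,y\in X$,*

(ii) nearly convex *if it is $\alpha$-convex for some $\alpha\in\,]0,1[$,*

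(iii) almost convex *if $\operatorname{cl}(X)$ is convex and $\operatorname{ri}(\operatorname{cl}(X))\subseteq X$.*

*A function has one of these properties when its epigraph has it.*

*Remark 1.* The closure of an $\alpha$-convex set is convex ([2]). For fixed $\alpha$, intersections, products and affine images of $\alpha$-convex sets are $\alpha$-convex. So are the cosets of $\Lambda$-submodules of $\mathbb R^n$, and the domains and the strict or non-strict lower level sets of $\alpha$-convex functions.

**Definition 2.** *A finite family of subsets of a non-empty set $L$ is* critical *if it has no common point, while each proper subfamily has one in $L$. The* Helly number *of a class of sets is the supremum of the sizes of its critical families. We denote by $h_\alpha(n)$ the Helly number of the $\alpha$-convex subsets of $K^n$.*

Thus a class has Helly number at most $h$ exactly when the following holds: if any $h$ or fewer members of a finite family from the class meet, then all of them meet.

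For the rest of this section let $\alpha$ be algebraic. Let $P\in\mathbb Z[t]$ be its minimal polynomial, normalized to have coprime coefficients. By Gauss's lemma $\Lambda\cong\mathbb Z[t]/(P)$. Hence $\Lambda$ is noetherian,

$$|\Lambda/\alpha\Lambda|=|P(0)|,\qquad|\Lambda/\beta\Lambda|=|P(1)|,$$

and $p\Lambda\ne\Lambda$ for every prime $p$ not dividing the leading coefficient of $P$.

Let $\Sigma$ be the set of field embeddings $\sigma:K\to\mathbb R$ with $\sigma(\alpha)\in\,]0,1[$. They correspond to the roots of $P$ in $]0,1[$, and the inclusion $\mathrm{id}$ is one of them. We apply them entrywise to vectors and matrices. This preserves ranks, as ranks are determined by minors. In particular, for $\emptyset\neq X\subseteq K^n$, the dimension $\dim(X)$ of the $K$-affine hull of $X$ equals the dimension of the real affine hull of $\sigma(X)$.

**Definition 3.** *We denote by $e$ the supremum of $\dim_{\Lambda/\mathfrak m}(J/\mathfrak mJ)$ over all ideals $J$ and all maximal ideals $\mathfrak m$ of $\Lambda$.*

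We need a few standard algebraic facts, whose short proofs we include.

**Lemma 1.** *Let $M\subseteq K^n$ be a finitely generated $\Lambda$-module.*

(i) *The ring $\Lambda/N\Lambda$ is finite for each integer $N\ge1$. If $M$ lies in the $K$-span of a $\Lambda$-module $M'\subseteq K^n$, then $NM\subseteq M'$ for some integer $N\ge1$.*

(ii) *One has $|M/\alpha M|\le|P(0)|^n$ and $|M/\beta M|\le|P(1)|^n$.*

(iii) *One has $1\le e\le\deg P$, and $\dim_{\Lambda/\mathfrak m}(M/\mathfrak mM)\le en$ for each maximal ideal $\mathfrak m$.*

*Proof.* (i) For a prime $p$ the polynomial $P$ is non-zero modulo $p$, so $|\Lambda/p\Lambda|\le p^{\deg P}$. Induction on the number of prime factors of $N$ gives the first claim. The second holds because every element of $K$ has a positive integer multiple in $\Lambda$.

(ii) Choose in $M$ a basis of its $K$-span. It generates a submodule $M'\cong\Lambda^d$, $d\le n$, which has finite index by (i). For $0\ne\gamma\in\Lambda$ we have $[\gamma M:\gamma M']=[M:M']$. Computing $[M:\gamma M']$ in two ways gives

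$$|M/\gamma M|=|\Lambda/\gamma\Lambda|^d.\tag{1}$$

Now take $\gamma=\alpha$ and $\gamma=\beta$.

(iii) As $\Lambda$ is not a field, $\mathfrak m\neq0$. By (i), $\mathfrak m$ contains a positive integer, hence a prime $p$. Then $J/\mathfrak mJ$ is a quotient of $J/pJ$, which has at most $p^{\deg P}$ elements by (1). So $e\le\deg P$, while $J=\Lambda$ gives $e\geq1$.

The projection of $M$ on the last coordinate has an image isomorphic to an ideal $J$ and a finitely generated kernel $M'\subseteq K^{n-1}$. Since $\dim(M/\mathfrak mM)\le\dim(M'/\mathfrak mM')+\dim(J/\mathfrak mJ)$, the last claim follows by induction on $n$. □

The next two statements are classical. The first goes back to Bernstein and Hausdorff. It is often stated for polynomials positive on $[0,1]$, and our form follows by factoring out powers of $t$ and $1-t$. The second is due to Pál.

**Lemma 2.** (i) ([16]) *If $Q\in\mathbb R[t]$ is positive on $]0,1[$, then for all large $N$ its coefficients in the basis $t^l(1-t)^{N-l}$, $l=0,\dots,N$, are non-negative.*

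(ii) ([12]) *Every continuous function on $[0,1]$ vanishing at $0$ and $1$ is a uniform limit of polynomials with integer coefficients.*

For two points the following consequence can be found in [10] and [11].

**Lemma 3.** *Let $X\subseteq\mathbb R^n$ be $\alpha$-convex and $x_0,\dots,x_m\in X$. If $Q_0,\dots,Q_m\in\mathbb Z[t]$ are positive on $]0,1[$ and have sum $1$, then $\sum_jQ_j(\alpha)x_j\in X$.*

*Proof.* For large $N$ write $Q_j=\sum_lc_{jl}t^l(1-t)^{N-l}$ with $c_{jl}\ge0$. Expanding $t^i=t^i(t+(1-t))^{N-i}$ shows that the $c_{jl}$ are integers and that $\sum_jc_{jl}=\binom Nl$. By induction on $N$, the set $X$ contains

$$\sum_{w\in\{0,1\}^N}\alpha^{|w|}\beta^{N-|w|}y_w$$

for any choice of points $y_w\in X$, where $|w|$ is the number of ones in $w$. Take $y_w=x_j$ for exactly $c_{jl}$ of the words with $|w|=l$. □

## 3 Properties of nearly convex sets and functions over $\mathbb Q(\alpha)$

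In this section $\alpha$ is algebraic. A subset of $K^n$ with at least two points has empty relative interior, because it is countable. The following objects take over the role of the relative interior.

**Definition 4.** *For $\emptyset\ne X\subseteq K^n$ let $M(X)$ be the $\Lambda$-module generated by $X-X$, and put*

$$H(X)=X+\alpha\beta M(X),\qquad C_\sigma(X)=\operatorname{ri}(\operatorname{co}(\sigma(X))),\quad\sigma\in\Sigma.$$

*Remark 2.* The operations $H$ and $C_\sigma$ commute with finite products. For a matrix $B$ with entries in $K$ one has $H(BX)=BH(X)$ and, by Theorem 6.6 in [17], $C_\sigma(BX)=\sigma(B)C_\sigma(X)$.

An almost convex function agrees with its lower-semicontinuous hull on the relative interior of its domain (see Theorem 1 in [4]). We prove a counterpart of this fact.

**Theorem 1.** *Let $f:\mathbb R^n\to\overline{\mathbb R}$ be $\alpha$-convex, with non-empty domain $X\subseteq K^n$. If $z\in H(X)$ and $\sigma(z)\in C_\sigma(X)$ for all $\sigma\in\Sigma$, then $z\in\operatorname{ri}(\operatorname{dom}(\bar f))$ and $f(z)=\bar f(z)$.*

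*Proof.* The function $\bar f$ is convex and $\operatorname{co}(X)\subseteq\operatorname{dom}(\bar f)\subseteq\operatorname{cl}(X)$. Therefore $\operatorname{ri}(\operatorname{dom}(\bar f))=C_{\mathrm{id}}(X)$, and this set contains $z$. Fix real numbers $r>r'>\bar f(z)$. As $\bar f\le f$, it suffices to prove that $f(z)<r$.

*Step 1: reduction to finitely many points.* We claim that there are $m\ge1$ and points $(x_j,r_j)\in\operatorname{epi}(f)$, $j=0,\dots,m$, not necessarily distinct, with two properties. First, with $y_j=x_j-x_0$,

$$z=x_0+\alpha\beta\sum_{j=1}^mu_jy_j\quad\text{for some }u\in\Lambda^m.\tag{2}$$

Second, for each $\sigma\in\Sigma$ there are positive weights $\lambda^\sigma_0,\dots,\lambda^\sigma_m$ of sum $1$ such that

$$\sigma(z)=\sum_{j=0}^m\lambda_j^\sigma\sigma(x_j),\qquad\text{and moreover}\quad\sum_{j=0}^m\lambda_j^{\mathrm{id}}r_j<r.\tag{3}$$

Since $z\in H(X)$, some finite list satisfies (2), and so does every extension of it. For each $\sigma$ add finitely many points such that the convex hull of the $\sigma(x_j)$ is a neighborhood of $\sigma(z)$ in the affine hull of $\sigma(X)$. By Lemma 7.3 and Theorem 6.3 in [17],

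$$(z,r')\in\operatorname{ri}(\operatorname{epi}(\bar f))\subseteq\operatorname{co}(\operatorname{epi}(f)),$$

so after a last extension $(z,r')$ is a convex combination of the $(x_j,r_j)$. Theorem 6.9 in [17] now gives positive weights satisfying the equalities in (3). For $\sigma=\mathrm{id}$ we mix a small positive proportion of these weights with those representing $(z,r')$, which gives the inequality too.

*Step 2: local solutions.* Define $\Omega$ as the set of all $(t,v)\in[0,1]\times\mathbb R^m$ such that

$$v_1,\dots,v_m>0,\qquad t(1-t)\sum_{j=1}^mv_j<1,\qquad\text{and, if }t=\alpha,\quad r_0+\alpha\beta\sum_{j=1}^mv_j(r_j-r_0)<r.$$

This set is open in $[0,1]\times\mathbb R^m$, and its fibres $\Omega_t=\{v:(t,v)\in\Omega\}$ are convex. Choose $U\in\mathbb Z[t]^m$ with $U(\alpha)=u$. As $P(0)P(1)\ne0$, adding a large multiple of $P^2$ to each component ensures that $U(0)\in\Omega_0$ and $U(1)\in\Omega_1$. Consider the $\mathbb Z[t]$-module

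$$W=\Big\{V\in\mathbb Z[t]^m:\ \sum_{j=1}^mV_j(\alpha)y_j=0\Big\}.$$

We show that for each $\tau\in[0,1]$ some real linear combination $V^\tau$ of elements of $W$ satisfies

$$U(\tau)+V^\tau(\tau)\in\Omega_\tau.\tag{4}$$

Take $V^0=V^1=0$. Suppose next that $0<\tau<1$ and $P(\tau)\ne0$. Since $W$ contains $P$ times each unit vector, $V^\tau(\tau)$ can be any vector of $\mathbb R^m$. As $\Omega_\tau\ne\emptyset$, (4) can be fulfilled.

In the remaining case $\tau=\sigma(\alpha)$ for some $\sigma\in\Sigma$. The vectors $V(\alpha)$, $V\in W$, are the solutions in $\Lambda^m$ of $\sum_jv_jy_j=0$, and they span over $K$ all solutions in $K^m$. Since $\sigma$ preserves ranks, the vectors $V(\tau)=\sigma(V(\alpha))$ span the space

$$\Big\{v\in\mathbb R^m:\ \sum_{j=1}^mv_j\sigma(y_j)=0\Big\}.$$

By (3), the vector $v=(\lambda_1^\sigma,\dots,\lambda_m^\sigma)/(\tau(1-\tau))$ belongs to $\Omega_\tau$. Applying $\sigma$ to (2) and comparing with (3), we see that $v-U(\tau)$ lies in the space above. This gives (4).

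*Step 3: a polynomial solution.* As $\Omega$ is open, $U(t)+V^\tau(t)\in\Omega_t$ for all $t$ in a neighborhood of $\tau$ in $[0,1]$. For $0<\tau<1$ we take this neighborhood inside $]0,1[$. Let $(\varphi_\tau)$ be a finite continuous partition of unity subordinate to these neighborhoods. By the convexity of the fibres, the graph of

$$G=U+\sum_\tau\varphi_\tau V^\tau$$

lies in $\Omega$. Because $V^0=V^1=0$, the difference $G-U$ is a finite sum of elements of $W$ multiplied by continuous functions vanishing at $0$ and $1$. Approximate these functions by integer polynomials, using Lemma 2(ii). The graph of $G$ is compact and $\Omega$ is open, so we obtain some $\tilde U\in U+W$ whose graph over $[0,1]$ lies in $\Omega$.

Put $Q_j=t(1-t)\tilde U_j$ for $j=1,\dots,m$, and $Q_0=1-\sum_{j\ge1}Q_j$. These integer polynomials are positive on $]0,1[$. By Lemma 3,

$$\Big(\sum_{j=0}^mQ_j(\alpha)x_j,\ \sum_{j=0}^mQ_j(\alpha)r_j\Big)\in\operatorname{epi}(f).$$

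The first entry is $z$, by (2) and the definition of $W$. The second is less than $r$, since $\tilde U(\alpha)\in\Omega_\alpha$. Hence $f(z)<r$. □

For $f=\delta_X$ we obtain the first inclusion below. The second one is immediate.

**Corollary 1.** *Every non-empty $\alpha$-convex set $X\subseteq K^n$ satisfies*

$$\{z\in H(X):\sigma(z)\in C_\sigma(X)\ \forall\sigma\in\Sigma\}\ \subseteq\ X\ \subseteq\ \{z\in H(X):\sigma(z)\in\operatorname{cl}(C_\sigma(X))\ \forall\sigma\in\Sigma\}.$$

This allows us to test an intersection separately at each embedding and on the sets $H(X_i)$. The points used in the different tests need not be related.

**Theorem 2.** *Let $X_1,\dots,X_k\subseteq K^n$ be non-empty and $\alpha$-convex. If $\bigcap_iH(X_i)\ne\emptyset$ and $\bigcap_iC_\sigma(X_i)\ne\emptyset$ for each $\sigma\in\Sigma$, then $\bigcap_iX_i\ne\emptyset$.*

*Proof.* Let $k\ge2$ and $B(x^1,\dots,x^k)=(x^1-x^k,\dots,x^{k-1}-x^k)$. The set $D=B(X_1\times\dots\times X_k)$ is $\alpha$-convex. By Remark 2, $0\in H(D)$ and $0\in C_\sigma(D)$ for all $\sigma\in\Sigma$. Corollary 1 gives $0\in D$, which is the assertion. □

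*Example 1.* (i) Let $\alpha=1/3$ and $X=\Lambda^2\setminus((1,1)+2\Lambda^2)$. This set is $\alpha$-convex, because $\alpha x+\beta y\equiv x$ modulo $2\Lambda^2$ for $x,y\in\Lambda^2$. It is dense in $\mathbb R^2$, and $X+M(X)=\Lambda^2\ne X$. As $\Sigma=\{\mathrm{id}\}$, Corollary 1 would be false without the factor $\alpha\beta$ in $H(X)$.

(ii) Let $\alpha=(2+\sqrt2)/4$. The non-trivial automorphism $\sigma$ of $K=\mathbb Q(\sqrt2)$ exchanges $\alpha$ and $\beta$. Hence $X=\{x\in K:\sigma(x)\ge0\}$ is $\alpha$-convex. It is dense in $\mathbb R$ and $H(X)=K\neq X$. So the embeddings other than $\mathrm{id}$ cannot be ignored.

## 4 Helly's theorem and conjugacy for nearly convex sets and functions

The constant $\alpha$ remains algebraic in this section, except in Proposition 2. We begin with the first hypothesis of Theorem 2.

**Proposition 1.** *Let $X_1,\dots,X_k\subseteq K^n$ be $\alpha$-convex sets of dimension $n$, any $k-1$ of which have a common point. If $k>\max\{en+1,|P(0)|^n,|P(1)|^n\}$, then $\bigcap_iH(X_i)\ne\emptyset$.*

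*Proof.* Choose $s_i\in\bigcap_{j\ne i}X_j$ for each $i$. After a translation we may assume $s_1=0$. Let $M$ be the $\Lambda$-module generated by $s_2,\dots,s_k$, and let $M_i$ be generated by the differences $s_j-s_l$ with $j,l\ne i$. Then $M_i\subseteq M\cap M(X_i)$. Since $\alpha\beta M(X_i)$ spans $K^n$, Lemma 1(i) gives an integer $N\ge1$ with

$$NM\subseteq\alpha\beta M(X_i),\qquad i=1,\dots,k.\tag{5}$$

The finite ring $\Lambda/N\Lambda$ is a product of local rings, one for each maximal ideal $\mathfrak m$ containing $N$. Only these ideals are considered below. Accordingly, $M/NM$ is a product of modules $M^{\mathfrak m}$, with projections $\pi_{\mathfrak m}:M\to M^{\mathfrak m}$. The ideal $\mathfrak m$ acts nilpotently on $M^{\mathfrak m}$, and the elements outside $\mathfrak m$ act invertibly on each of its submodules. For $w\in M$ and a submodule $M'\subseteq M$, one has $w\in M'+NM$ if and only if $\pi_{\mathfrak m}(w)\in\pi_{\mathfrak m}(M')$ for all $\mathfrak m$.

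By Lemma 1(ii) and the pigeonhole principle, there are indices $\mu\ne\mu'$ and $\nu\ne\nu'$ such that

$$s_\mu-s_{\mu'}\in\alpha M,\qquad s_\nu-s_{\nu'}\in\beta M.$$

We attach to each $\mathfrak m$ an index $i(\mathfrak m)$ with $M=M_{i(\mathfrak m)}+\mathfrak mM$. As $\alpha+\beta=1$, the following cases exclude each other.

- If $\alpha\in\mathfrak m$, take $i(\mathfrak m)=\mu$. Indeed, $M=M_\mu+\Lambda(s_\mu-s_{\mu'})\subseteq M_\mu+\mathfrak mM$.
- If $\beta\in\mathfrak m$, take $i(\mathfrak m)=\nu$, for the same reason.
- Otherwise use $k-1>en$. By Lemma 1(iii), one of $s_2,\dots,s_k$ is a linear combination of the others modulo $\mathfrak mM$. Let $i(\mathfrak m)$ be its index.

Since $\mathfrak m$ acts nilpotently, it follows that

$$\pi_{\mathfrak m}(M_{i(\mathfrak m)})=M^{\mathfrak m}.\tag{6}$$

Choose $z\in M$ with $\pi_{\mathfrak m}(z)=\pi_{\mathfrak m}(s_{i(\mathfrak m)})$ for all $\mathfrak m$. We fix $i$ and prove that $z\in H(X_i)$. Put $x=s_\mu$ if $i\ne\mu$, and $x=s_{\mu'}$ if $i=\mu$. Then $x\in X_i$, and we claim that

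$$\pi_{\mathfrak m}(z-x)\in\alpha\,\pi_{\mathfrak m}(M_i)\quad\text{for all }\mathfrak m.\tag{7}$$

Suppose that $\alpha\notin\mathfrak m$. Then the right-hand side equals $\pi_{\mathfrak m}(M_i)$. So (7) follows from (6) if $i=i(\mathfrak m)$, and from $s_{i(\mathfrak m)}-x\in M_i$ otherwise. Suppose now that $\alpha\in\mathfrak m$, so that $i(\mathfrak m)=\mu$. If $i\ne\mu$, the left-hand side is zero. If $i=\mu$, it equals $\pi_{\mathfrak m}(s_\mu-s_{\mu'})\in\alpha M^{\mathfrak m}$, and (6) applies again.

Thus $z-x\in\alpha M_i+NM$. The same argument with $\beta,\nu,\nu'$ gives $y\in X_i$ with $z-y\in\beta M_i+NM$. By (5),

$$z-(\beta x+\alpha y)=\beta(z-x)+\alpha(z-y)\in\alpha\beta M_i+NM\subseteq\alpha\beta M(X_i).$$

As $\beta x+\alpha y\in X_i$, we get $z\in H(X_i)$. □

We can now prove the main result.

**Theorem 3.** *For every algebraic $\alpha\in\,]0,1[$ and every $n\geq0$, the Helly number of the $\alpha$-convex subsets of $\mathbb Q(\alpha)^n$ is*

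$$h_\alpha(n)=\max\{2n+1,\ en+1,\ |P(0)|^n,\ |P(1)|^n\}.\tag{8}$$

*Proof.* Denote the right-hand side by $h(n)$.

"$\le$" Put $\rho=\max\{2,e\}$ and $c=\max\{|P(0)|,|P(1)|\}$, so that $h(n)=\max\{\rho n+1,c^n\}$. For $n\ge1$ we have

$$h(n)\ge h(n-1)+2.\tag{9}$$

This is clear if $h(n-1)=\rho(n-1)+1$. Otherwise $h(n-1)=c^{n-1}\ge2$, so $c\ge2$ and $c^n\ge c^{n-1}+2$.

We use induction on $n$. In a one-point space a critical family consists of the empty set alone, so $h_\alpha(0)=1=h(0)$. Let $n\ge1$, and suppose that $X_1,\dots,X_k$ is a critical family of $\alpha$-convex subsets of $K^n$ with $k>h(n)$. For a non-empty index set $I$ write $X_I=\bigcap_{i\in I}X_i$. We first show that

$$1\le d\le n\ \text{ and }\ 1\le|I|\le2d\quad\Longrightarrow\quad\dim(X_I)>n-d.\tag{10}$$

Here $|I|<k$, so $X_I\ne\emptyset$. Suppose that $X_I$ lies in a $K$-affine subspace $L$ of dimension $n-d$. The sets $X_I\cap X_j$, $j\notin I$, form a critical family in $L$, and a $K$-affine bijection from $L$ to $K^{n-d}$ preserves $\alpha$-convexity. The induction hypothesis and (9) give $k\le2d+h(n-d)\le h(n)$, a contradiction. So (10) holds.

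In particular, each $X_i$ has dimension $n$, and the convex sets $C_\sigma(X_i)$ are open and non-empty. We claim that they have a common point for each $\sigma\in\Sigma$.

Assume that this fails for some $\sigma$. Separating $\prod_iC_\sigma(X_i)$ from the diagonal of $(\mathbb R^n)^k$, we find vectors $a_i$, not all zero, with $\sum_ia_i=0$ and $\sum_ia_i^Tx^i\ge0$ on this product. The numbers $b_i=\inf\{a_i^Tx:x\in C_\sigma(X_i)\}$ are finite and have a non-negative sum. Decrease $b_1$ so that the sum is zero, and put $\ell_i(x)=a_i^Tx-b_i$. These affine functions are not all zero and satisfy

$$\ell_i\ge0\text{ on }\sigma(X_i)\quad(i=1,\dots,k),\qquad\sum_{i=1}^k\ell_i=0.\tag{11}$$

Among all systems of affine functions satisfying (11) and not all zero, choose one for which $I=\{i:\ell_i\ne0\}$ is smallest. Write $|I|=d+1$, so that $d\ge1$. If $\sum_{i\in I}\gamma_i\ell_i=0$ with real $\gamma_i$ not all equal, then the functions $(\max_{j\in I}\gamma_j-\gamma_i)\ell_i$ give a system with a smaller non-empty index set. Hence the $\ell_i$, $i\in I$, span a space of dimension exactly $d$.

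It follows that $|I|\le n+2\le2n+1<k$, so $X_I\ne\emptyset$. By (11), all the $\ell_i$ vanish on $\sigma(X_I)$. Linearly independent affine functions with a common zero have linearly independent linear parts. Therefore $d\le n$ and $\dim(X_I)\le n-d$. As $|I|=d+1\le2d$, this contradicts (10), and the claim is proved.

Proposition 1 gives $\bigcap_iH(X_i)\ne\emptyset$. By Theorem 2 the sets $X_i$ have a common point, so the family is not critical. This contradiction proves $h_\alpha(n)\le h(n)$.

"$\ge$" Let $n\ge1$. We give a critical family for each term in (8).

Take a prime $p$ with $p\Lambda\ne\Lambda$. Consider the $2n$ sets $\{x\in K^n:x_j\ge0\}$ and $\{x\in K^n:x_j\le0\}$, together with the coset

$$Y=\{x\in\Lambda^n:\ x_1+\dots+x_n\in1+p\Lambda\}.$$

The half-spaces meet only in $0$, and $0\notin Y$. The set $Y$ contains every unit vector and also its multiple by $1-p<0$. So these $2n+1$ sets form a critical family.

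Next choose $J$ and $\mathfrak m$ for which $J/\mathfrak mJ$ has dimension $e$. There is a surjective $\Lambda$-linear map $\psi$ from $J\times\dots\times J\subseteq K^n$ onto $(\Lambda/\mathfrak m)^{en}$. The cosets $\{\psi_j=0\}$, $j=1,\dots,en$, and $\{\sum_j\psi_j=1\}$ form a critical family of size $en+1$.

Finally, $\alpha x+\beta y\equiv y$ modulo $\alpha\Lambda^n$ for $x,y\in\Lambda^n$. Every union of residue classes of $\Lambda^n$ modulo $\alpha\Lambda^n$ is therefore $\alpha$-convex. The complements in $\Lambda^n$ of the single classes form a critical family of size $|P(0)|^n$. Working modulo $\beta\Lambda^n$ gives one of size $|P(1)|^n$. □

For rational $\alpha=a/b$ we have $P=bt-a$ and $e=1$.

**Corollary 2.** *For coprime integers $0<a<b$, the Helly number of the $(a/b)$-convex subsets of $\mathbb Q^n$ is $\max\{2n+1,a^n,(b-a)^n\}$.*

*Example 2.* By (8), $h_\alpha(n)$ is linear in $n$ when $\alpha$ and $\beta$ are units of $\Lambda$, and grows exponentially otherwise. The only rational constant of the first kind is $1/2$. An irrational one is $\alpha=(\sqrt5-1)/2$, for which $P=t^2+t-1$ and $h_\alpha(n)=2n+1$.

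The term $en+1$ can be the largest one. Let $\alpha\in\,]0,1[$ be a root of $P=t^3-15t^2+12t+1$, so that $|P(0)|=|P(1)|=1$. The number $\theta=(\alpha+1)/3$ satisfies $\theta^3-6\theta^2+5\theta-1=0$, and $\Lambda=\mathbb Z[3\theta]$. For the ideals $J=9\mathbb Z[\theta]$ and $\mathfrak m=(3,3\theta)$ we have $|\Lambda/\mathfrak m|=3$, $\mathfrak mJ=3J$ and $|J/3J|=27$. Hence $e=3$ and $h_\alpha(n)=3n+1$.

Theorem 3 assumes that $\alpha$ is algebraic, that the sets lie in $K^n$ and that they share one constant. None of these assumptions can be omitted.

**Proposition 2.** *Each of the following classes has infinite Helly number:*

(i) *the $\alpha$-convex subsets of $\mathbb Q(\alpha)$, for transcendental $\alpha$;*

(ii) *the $\alpha$-convex subsets of $\mathbb R$, for any $\alpha$;*

(iii) *the subsets of $\mathbb R^2$ with non-empty interior that are both $\alpha$-convex and almost convex, for any $\alpha$;*

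(iv) *the subsets of $\mathbb Q$ that are $1/2$-convex or $1/3$-convex.*

*Proof.* (i) Here $\Lambda/\alpha\Lambda\cong\mathbb Z$. For any $k$, the preimages in $\Lambda$ of the sets $\{1,\dots,k\}\setminus\{i\}$ are $\alpha$-convex and form a critical family.

(ii) By (i) we may assume that $\alpha$ is algebraic. Then $\mathbb R$ contains $K$-linear copies of $K^n$ for all $n$, and $h_\alpha(n)\ge2n+1$.

(iii) Take a critical family $Y_1,\dots,Y_k$ from (ii). The sets $(\mathbb R\times\,]0,+\infty[)\cup(Y_i\times\{0\})$ and the closed lower half-plane form a critical family in the stated class.

(iv) Let $N$ be a product of distinct odd primes $p_1,\dots,p_k$. Consider the sets

$$\mathbb Z[1/2]\cap[1,N-1],\qquad\mathbb Z[1/3],\qquad p_i\mathbb Z[1/2]\quad(i=1,\dots,k).$$

A common point would be an integer in $[1,N-1]$ divisible by $N$, so there is none. If one set is omitted, the others contain $0$, $N/2$ or $N/p_i$, respectively. □

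*Remark 3.* The usual derivation of Helly's theorem from Radon's is not available here, even for $n=1$. Given $m$, choose distinct primes $p_T$ with $p_T\Lambda\neq\Lambda$, one for each $T\subseteq\{1,\dots,m\}$. By the Chinese remainder theorem there are integers $x_1,\dots,x_m$ such that, modulo $p_T$, $x_j\equiv1$ for $j\in T$ and $x_j\equiv0$ for $j\notin T$. Every splitting of these $m$ points into two parts is then separated by the disjoint $\alpha$-convex sets $1+p_T\Lambda$ and $p_T\Lambda$, for a suitable $T$.

Our first application bounds the number of constraints that determine an optimal value.

**Corollary 3.** *Let $f,g_1,\dots,g_k:\mathbb R^n\to\overline{\mathbb R}$ be $\alpha$-convex, with $\operatorname{dom}(f)\subseteq K^n$. Assume that the system $g_i(x)\le0$, $i=1,\dots,k$, has a solution in $K^n$. Then there is a set $I$ of at most $h_\alpha(n)-1$ indices such that*

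$$\inf\{f(x):g_i(x)\le0,\ i=1,\dots,k\}=\inf\{f(x):g_i(x)\le0,\ i\in I\}.$$

*Proof.* Let $v$ be the left-hand side. The $\alpha$-convex sets $\{x:f(x)<v\}$ and $\{x\in K^n:g_i(x)\le0\}$, $i=1,\dots,k$, have no common point. A critical subfamily has at most $h_\alpha(n)$ members and, by assumption, includes the first set. Let $I$ index its other members. Then the right-hand side is at least $v$, and the opposite inequality is obvious. □

We turn to conjugacy. The next two theorems complement Corollaries 2 and 3 in [4], whose hypothesis $\operatorname{ri}(\operatorname{epi}(f))\ne\emptyset$ fails whenever $\operatorname{dom}(f)\subseteq K^n$ has more than one point.

**Theorem 4.** *Let $f:\mathbb R^m\to\overline{\mathbb R}$ be $\alpha$-convex with $\operatorname{dom}(f)\subseteq K^m$, and let $A:\mathbb R^n\to\mathbb R^m$ be given by a matrix with entries in $K$. Assume that the range of $A$ meets $\operatorname{dom}(f)$, and that the range of $\sigma(A)$ meets $C_\sigma(\operatorname{dom}(f))$ for each $\sigma\in\Sigma$. Then for all $p\in\mathbb R^n$*

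$$(f\circ A)^*(p)=\inf\{f^*(q):A^*q=p\},$$

*and the infimum is attained whenever $p$ lies in the range of $A^*$.*

*Proof.* The inequality "$\le$" holds for any function. If $p$ is not in the range of $A^*$, both sides are $+\infty$, because $f\circ A$ has non-empty domain and is constant along the kernel of $A$.

Let $p=A^*q_0$. Choose a matrix $B$ with entries in $K$ whose kernel is the range of $A$, and put

$$v(y)=\inf\{f(u)-q_0^Tu:\ Bu=y\}.$$

The function $v$ is $\alpha$-convex, as one sees by combining points $u$ that nearly realize two given upper bounds for its values. Moreover, $v(0)=-(f\circ A)^*(p)$, and $\operatorname{dom}(v)=B(\operatorname{dom}(f))$ contains $0$. Since $\sigma(B)\sigma(A)=0$, Remark 2 gives $0\in C_\sigma(\operatorname{dom}(v))$ for all $\sigma\in\Sigma$. By Theorem 1, $0\in\operatorname{ri}(\operatorname{dom}(\bar v))$ and $v(0)=\bar v(0)$.

If $v(0)=-\infty$, both sides of the formula are $+\infty$ and $q_0$ attains the infimum. Otherwise the convex function $\bar v$ has a subgradient $w$ at $0$, by Theorems 7.2 and 23.4 in [17]. For all $u$ we get

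$$f(u)-q_0^Tu\ \ge\ \bar v(Bu)\ \ge\ v(0)+w^TBu.$$

Hence $q=q_0+B^*w$ satisfies $f^*(q)\le-v(0)=(f\circ A)^*(p)$. Finally, $A^*q=p$ because $BA=0$. □

**Theorem 5.** *Let $f_1,\dots,f_k:\mathbb R^n\to\overline{\mathbb R}$ be proper $\alpha$-convex functions with domains in $K^n$, such that $\bigcap_iC_\sigma(\operatorname{dom}(f_i))\ne\emptyset$ for each $\sigma\in\Sigma$. The following are equivalent:*

(i) *any $h_\alpha(n)$ or fewer of the sets $\operatorname{dom}(f_i)$ have a common point;*

(ii) *for every $p\in\mathbb R^n$ one has, with the infimum attained,*

$$(f_1+\dots+f_k)^*(p)=\inf\Big\{\sum_{i=1}^kf_i^*(p^i):\ \sum_{i=1}^kp^i=p\Big\}.\tag{12}$$

*Proof.* "(i)$\Rightarrow$(ii)" By Theorem 3 all the domains have a common point. As in [4], consider $F(x^1,\dots,x^k)=\sum_if_i(x^i)$ and $Ax=(x,\dots,x)$. The epigraph of $F$ is a linear image of $\prod_i\operatorname{epi}(f_i)$, so $F$ is $\alpha$-convex. By Remark 2, Theorem 4 applies to $F$ and $A$. This gives (ii), since $F^*(p^1,\dots,p^k)=\sum_if_i^*(p^i)$ and $A^*(p^1,\dots,p^k)=\sum_ip^i$.

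"(ii)$\Rightarrow$(i)" The conjugate of a proper function never equals $-\infty$, so the attained infimum in (12) exceeds $-\infty$. Hence $f_1+\dots+f_k$ is not identically $+\infty$, and all the domains meet. □

For rational $\alpha$ we have $\Sigma=\{\mathrm{id}\}$, and $C_{\mathrm{id}}(X)=\operatorname{ri}(\operatorname{cl}(X))$ for $\alpha$-convex $X$. Taking $k=2$ and $p=0$ gives the following form of Fenchel's duality theorem.

**Corollary 4.** *Let $\alpha$ be rational and let $f,g$ be proper $\alpha$-convex functions with domains in $\mathbb Q^n$. If $\operatorname{dom}(f)\cap\operatorname{dom}(g)\ne\emptyset$ and $\operatorname{ri}(\operatorname{cl}(\operatorname{dom}(f)))\cap\operatorname{ri}(\operatorname{cl}(\operatorname{dom}(g)))\ne\emptyset$, then*

$$\inf_{x\in\mathbb R^n}[f(x)+g(x)]=\max_{q\in\mathbb R^n}\{-f^*(q)-g^*(-q)\}.$$

*Remark 4.* For general algebraic $\alpha$ it is not enough to impose the interiority condition of Theorem 5 for $\sigma=\mathrm{id}$ only. With $X$ from Example 1(ii), take $f_1=\delta_X$ and $f_2=\delta_{-X}$. Both domains are dense in $\mathbb R$, and they meet exactly in $0$. Thus $(f_1+f_2)^*=0$, whereas $f_1^*=f_2^*=\delta_{\{0\}}$, and (12) fails for every $p\ne0$.

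## 5 Conclusions

For $n\ge1$, the $\alpha$-convex subsets of $\mathbb Q(\alpha)^n$ have a finite Helly number precisely when $\alpha$ is algebraic, and formula (8) gives its value. The constant of near convexity, which has no influence on the conjugacy results for epigraphs with non-empty relative interior, decides whether this number is linear in $n$, exponential in $n$ or infinite. The proof rests on the fact that, for algebraic $\alpha$ and away from their boundaries, these sets are determined by congruences and by one convex set for each root of $P$ in $]0,1[$. Under interiority conditions on those convex sets, the same fact yields conjugacy formulae and Fenchel duality for $\alpha$-convex functions with domains in $\mathbb Q(\alpha)^n$.
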